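# The Complexity of Learning Nonsingular Polynomial Threshold Functions and Balls with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning, from membership queries, of the sets $\{x\in\{0,\dots,k-1\}^n \mid F(x/k)\le 0\}$, where $F$ is a real polynomial of degree $d\ge2$ and $n,d$ are fixed. The unknown $F$ ranges over a fixed compact family, with non-empty interior, of polynomials having a nonsingular leading form and a nonsingular zero inside the unit cube. For $n>d(d-1)2^d$ we locate the minimum teaching set and prove that both the teaching dimension and the query complexity are $\Theta(k^{n-d})$. For balls of radius of order $k$ lying well inside the grid we obtain $\Theta(k^{n-2})$ when $n\ge5$ and $k^{2+o(1)}$ when $n=4$. For balls with $n=2,3$ we give upper and lower bounds that do not match.

## 1 Introduction

This paper is about exact identification of subsets of the grid $\{0,1,\dots,k-1\}^n$ defined by one polynomial inequality of degree $d$. The learner may only ask whether a grid point belongs to the set. The numbers $n$ and $d$ are fixed, and $k$ grows.

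For $d=1$ Shevchenko and Zolotykh [23] described the minimum teaching set through the integer solutions of linear equations, and deduced the lower bound $\Omega(\log^{n-2}k)$. Chirkov and Zolotykh [11] proved that this is the order of the teaching dimension. We address the same questions for every degree $d\ge2$.

Degenerate polynomials have to be excluded. For instance, every single point is defined by a quadratic inequality, so the empty set cannot be verified with fewer than $k^n$ queries. We therefore consider the inequalities $F(x/k)\le0$ with $F$ in a *regular family* $\mathcal F$. This is a compact set, with non-empty interior, of polynomials that have a nonsingular leading form and a nonsingular zero in $(0,1)^n$. The coefficients are arbitrary real numbers, and no convexity is assumed. Denote the resulting class by $C_k(\mathcal F)$.

Let $n>d(d-1)2^d$ and put $f(x)=k^dF(x/k)$. Theorem 7 shows that the minimum teaching set contains all grid points with $f(x)=0$, and only points with $f(x)=O(1)$. From this we obtain our main result (Theorem 11): the teaching dimension and the query complexity satisfy

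$$\mathrm{TD}(C_k(\mathcal F))=\Theta(k^{n-d}),\qquad \mathrm{MEMB}(C_k(\mathcal F))=\Theta(k^{n-d}) .$$

Thus the complexity jumps from polylogarithmic to polynomial between degrees 1 and 2. After that, within the stated range of $n$, it *decreases* as the degree grows. The hardest concepts are of arithmetic origin: for a fixed $F$ whose leading form is not proportional to a rational one, $o(k^{n-d})$ examples suffice (Theorem 12).

These bounds can be compared with what geometry alone gives. About $k^{n-1}$ grid points are adjacent to the boundary of a concept. The upper bound for half-spaces in [23] counts vertices of integer hulls, and the integer hull of a ball already has $\Theta(k^{n-2+2/(n+1)})$ vertices [5].

For balls we also treat small dimensions (Theorem 13). The following bounds hold for both TD and MEMB, up to constant factors.

| $n$ | lower bound | upper bound | vertices of the integer hull |
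|---|---|---|---|
| $2$ | $k^{\Omega(1/\log\log k)}$ | $k^{1/2+\varepsilon}$ | $k^{2/3}$ |
| $3$ | $k$ | $k^{13/12+\varepsilon}$ | $k^{3/2}$ |
| $4$ | $k^2\log\log k$ | $k^2\log k$ | $k^{12/5}$ |
| $\ge5$ | $k^{n-2}$ | $k^{n-2}$ | $k^{n-2+2/(n+1)}$ |

The upper bounds for $n\ge4$ use the circle method. We rely on the differencing argument of Davenport and Birch [12, 8]. We also use an idea of Bentkus and Götze [6, 7], carried over to higher degrees by Rydin Myerson [21], which compares an exponential sum at two frequencies. Lemma 1 makes these tools applicable to all nonsingular real forms, uniformly in the coefficients. Further related work is discussed in Sect. 6.

## 2 Preliminaries

Let $E_k=\{0,\dots,k-1\}$, $n\ge2$ and $d\ge2$. Denote by $\mathcal P_d$ the space of real polynomials in $n$ variables of degree at most $d$. For $F\in\mathcal P_d$ let $F_d$ be its homogeneous part of degree $d$, and put

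$$f(x)=k^dF(x/k),\qquad c_k(F)=\{x\in E_k^n\mid f(x)\le0\} .$$

The part of degree $d$ of $f$ is again $F_d$. A set $\mathcal F\subseteq\mathcal P_d$ defines the *concept class* $C_k(\mathcal F)=\{c_k(F)\mid F\in\mathcal F\}$.

We call $F$ *regular* if

1) $\nabla F_d(z)\ne0$ for all $z\in\mathbb C^n\setminus\{0\}$, and

2) $F(y)=0$ and $\nabla F(y)\neq0$ for some $y\in(0,1)^n$.

Regular polynomials form an open set. A *regular family* is a compact set of regular polynomials with non-empty interior in $\mathcal P_d$.

A *ball polynomial* is a polynomial $|y-p|^2-r^2$, $r>0$, whose zero set lies in $(0,1)^n$. It is regular, with $d=2$. A *family of balls* is a compact set of ball polynomials with non-empty interior in the affine space $|y|^2+\mathcal P_1$. Let $\mathcal S$ be the span of $|y|^2$ and $\mathcal P_1$. The letter $V$ stands for $\mathcal P_d$ or, when $d=2$, also for $\mathcal S$.

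We use the model of exact learning [1]. A *membership query* asks whether a point of $E_k^n$ belongs to the unknown concept. For a class $C$, $\mathrm{MEMB}(C)$ is the least number of adaptive queries that suffices to identify every concept of $C$. A *teaching set* for $c$ with respect to $C$ is a set of points on which $c$ differs from each other concept of $C$. The *teaching dimension* $\mathrm{TD}(C)$ is the least $t$ such that every $c\in C$ has a teaching set of at most $t$ points. The queries of a successful learner form a teaching set, so $\mathrm{TD}(C)\le\mathrm{MEMB}(C)$.

A point $x$ is *essential* for $c\in C_k(V)$ if changing the label of $x$ alone gives a concept of $C_k(V)$. Denote the set of essential points by $T_V(c)$, and put $T(c)=T_{\mathcal P_d}(c)$. For $c\in C_k(\mathcal S)$ we have $T_{\mathcal S}(c)\subseteq T(c)$. A polynomial $G$ is *compatible* with $c$ if $G(x/k)\le0$ on $c$ and $G(x/k)\ge0$ on $E_k^n\setminus c$.

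We write $e(t)=e^{2\pi it}$, and $\|v\|$ for the distance from $v$ to $\mathbb Z^n$ in the maximum norm $|\cdot|_\infty$. The notation $A\ll B$ means $A=O(B)$. Throughout, $k$ is sufficiently large. Constants may depend on $n$, $d$, on fixed exponents and auxiliary functions, and on a compact set of regular polynomials. They do not depend on $k$ or on the member $F$ of that set.

## 3 Auxiliary Results

In this section $F$ ranges over a compact set $\mathcal K$ of regular polynomials. For $h=(h_1,\dots,h_{d-1})$, $h_j\in\mathbb R^n$, define $\Gamma(h)\in\mathbb R^n$ by

$$\Gamma(h)\cdot x=\partial_{h_1}\cdots\partial_{h_{d-1}}F_d(x) .$$

The form $\Gamma(h_1,\dots,h_{d-1})\cdot h_d$ is multilinear and symmetric, and $\Gamma(x,\dots,x)=(d-1)!\,\nabla F_d(x)$.

**Lemma 1.** *Let $0<\kappa<n/(d-1)$. For every $\rho>0$ the set $\{h\in[-2,2]^{n(d-1)}\mid |\Gamma(h)|\le\rho\}$ has volume $O(\rho^\kappa)$.*

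*Proof.* Substitute $h_j=x+z_j$ with $z_1=0$, and fix $z_2,\dots,z_{d-1}$. Then $\Gamma(h)=\Phi(x)$, where $\Phi_i$ is a polynomial with leading form $(d-1)!\,\partial_iF_d$. It suffices to show that the volume $\mu$ of

$$E=\{x\in[-2,2]^n\mid |\Phi(x)|\le\rho\}$$

is $O(\rho^\kappa)$, uniformly in the $z_j$. We may assume that $\rho\le1/2$ and $\mu\ge\rho^n$.

Fix a large integer $D$. Let $N$ be the number of monomials $x^\alpha$ with $|\alpha|\le D$, and let $L$ be the sum of their degrees. Let $K\subset\mathbb R^N$ be the set of polynomials of degree at most $D$ whose absolute value on $E$ is at most 1. We estimate the volume of $K$ in two ways.

*From below.* By the Nullstellensatz, there is $D_0$ such that all forms of degree $D_0$ lie in the ideal generated by the $\partial_iF_d$. This asserts the surjectivity of a linear map that depends continuously on $F_d$. Hence one $D_0$ serves all of $\mathcal K$, and for $D_0\le|\alpha|\le D$ we have

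$$x^\alpha=\sum_{i}\ \sum_{|\beta|=|\alpha|-d+1}c_{\alpha i\beta}\,x^\beta\,(d-1)!\,\partial_iF_d$$

with bounded coefficients. Put $P_\alpha=x^\alpha$ for $|\alpha|<D_0$, and recursively $P_\alpha=\sum c_{\alpha i\beta}P_\beta\Phi_i$ otherwise. By induction, the leading form of $P_\alpha$ is $x^\alpha$, and $|P_\alpha|\ll\rho^{(|\alpha|-D_0)/(d-1)}$ on $E$. The $P_\alpha$ form a basis of determinant 1, and $K$ is convex and symmetric. Therefore

$$\operatorname{vol}K\gg\rho^{-(L-ND_0)/(d-1)} . \tag{1}$$

*From above.* We construct sets $E^{(j)}\subseteq[-2,2]^j$, starting with $E^{(n)}=E$. Group the fibres of $E^{(j)}$ along the coordinate $x_j$ into dyadic classes by length. Discard the fibres shorter than $4^{-j}\operatorname{vol}E^{(j)}$, which carry at most a quarter of the volume, and take the class carrying the most volume. This gives $a_j>0$ and a set $E^{(j-1)}$ over which all fibres have length at least $a_j$, with

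$$a_j\operatorname{vol}E^{(j-1)}\gg\operatorname{vol}E^{(j)}/\log(1/\rho) .$$

With $a_1=\operatorname{vol}E^{(1)}$ we get $\mu\ll a_1\cdots a_n\log^n(1/\rho)$.

A monic polynomial of degree $m\ge1$ in one variable reaches $(a/3m)^m$ in absolute value on any set of measure $a$, because the set has a point at distance at least $a/3m$ from all the roots. Order the monomials lexicographically, with $x_n$ most significant, and apply this fact to $x_1,\dots,x_n$ in turn. We find that a polynomial $P$ of degree at most $D$ with leading term $\lambda x^\alpha$ satisfies $\sup_E|P|\gg|\lambda|\prod a_j^{\alpha_j}$.

Apply this to the difference of two members of $K$. Once the coefficients of the monomials greater than $x^\alpha$ are fixed, the coefficient of $x^\alpha$ is confined to an interval of length $O(\prod a_j^{-\alpha_j})$. By Fubini's theorem,

$$\operatorname{vol}K\ll(a_1\cdots a_n)^{-L/n} . \tag{2}$$

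From (1) and (2) we obtain $\mu\ll\rho^{\frac n{d-1}(1-ND_0/L)}\log^n(1/\rho)$. Since $L/N=nD/(n+1)$, a large $D$ gives the assertion. □

A *weight* is a function $w(y)=\prod w_j(y_j)$, where the $w_j$ are smooth, non-negative and supported in $(-1,2)$. Put

$$S(t)=\sum_{x\in\mathbb Z^n}w(x/k)\,e(tf(x)),\qquad \Delta(\tau)=\max\left\{|\tau|^{1/(d-1)},\ \frac1{|\tau|k^d}\right\} .$$

We need Davenport's shrinking lemma [12, Lemma 12.6]. It states that for a real symmetric $n\times n$ matrix $M$ and for $X\ge2$, $0<Y\le1/X$, $0<\theta\le1$,

$$\#\{v\in\mathbb Z^n\mid |v|_\infty<X,\ \|Mv\|<Y\}\ll\theta^{-n}\,\#\{v\in\mathbb Z^n\mid |v|_\infty<\theta X,\ \|Mv\|<\theta Y\} , \tag{3}$$

with a constant depending only on $n$.

**Lemma 2.** *(Cf. [6, 21]) Let $0<\sigma<n/((d-1)2^d)$. There is a constant $B$ such that for all real $t$ and $\tau\neq0$*

$$\min\{|S(t)|,|S(t+\tau)|\}\le Bk^n\Delta(\tau)^\sigma .$$

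*Proof.* We have $S(t+\tau)\overline{S(t)}=\sum_{|z|_\infty<3k}U_z$, where

$$U_z=\sum_x w(x/k)\,w((x+z)/k)\,e\big((t+\tau)f(x)-tf(x+z)\big) .$$

The part of degree $d$ of the phase is $\tau F_d(x)$. Differencing $d-1$ times, with the Cauchy inequality, gives

$$|k^{-n}U_z|^{2^{d-1}}\ll k^{-n(d-1)}\sum_{|h|_\infty<3k}\Big|k^{-n}\sum_x u_{z,h}(x/k)\,e(\tau\Gamma(h)\cdot x)\Big| .$$

Here $h$ is integral, and the $u_{z,h}$ are products of translates of $w$. They have uniformly bounded supports and derivatives. By Poisson summation, the term indexed by $h$ is $O\big((1+k\|\tau\Gamma(h)\|)^{-n-1}\big)$.

Let $N(Z,Y)$ be the number of integral $h$ with $|h|_\infty<Z$ and $\|\tau\Gamma(h)\|<Y$. Put $X=6k$ and divide $\mathbb R^n/\mathbb Z^n$ into half-open cubes of side $1/X$. Fix $h_2,\dots,h_{d-1}$. If two values of $h_1$ send $\tau\Gamma(h)$ to the same cube, then their difference $v$ satisfies $|v|_\infty<X$ and $\|\tau\Gamma(v,h_2,\dots,h_{d-1})\|<1/X$. Summing over the cubes, and then applying (3) with $\theta=Z/X$ to each $h_j$ in turn, we get for $1\le Z\le X$

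$$|k^{-n}U_z|^{2^{d-1}}\ll X^{-n(d-1)}N(X,1/X)\ll Z^{-n(d-1)}N(Z,Z^{d-1}X^{-d}) . \tag{4}$$

Take $Z=\min\{X,\ b|\tau|^{-1/(d-1)}\}$, where the constant $b>0$ is so small that $|\tau\Gamma(h)|_\infty\le1/2$ whenever $|h|_\infty<Z$. If $Z<1$, then $\Delta(\tau)\gg1$ and the lemma is trivial. Otherwise every $h$ counted on the right of (4) satisfies $|\Gamma(h/Z)|_\infty<1/(|\tau|X^d)$.

Since $\Delta(\tau)\ge1/k$, we have $1/Z\ll\Delta(\tau)$. Hence $|\Gamma|\ll\Delta(\tau)$ on the disjoint cubes $h/Z+[0,1/Z)^{n(d-1)}$, whose total volume is the right side of (4). By Lemma 1 with $\kappa=2^d\sigma$, this volume is $O(\Delta(\tau)^{2^d\sigma})$. Consequently $|S(t)S(t+\tau)|\ll k^{2n}\Delta(\tau)^{2\sigma}$. □

For $\Lambda\ge1$ and $H>0$ define

$$J_w(\Lambda,H)=k^{d-n}\int_{\Lambda k^{-d}\le|t|\le1/H}|S(t)|\,dt .$$

This quantity does not increase when $\Lambda$ or $H$ increases. We shall work in the following cases.

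- **(A)** $n>d(d-1)2^d$, and $H$ is a sufficiently large constant.
- **(B)** $n>d(d-1)2^d$, $\mathcal K=\{F\}$, the form $F_d$ is not a real multiple of a rational form, and $H$ is any positive constant.
- **(C)** $\mathcal K$ consists of ball polynomials. Either $n\ge5$ and $H$ is a sufficiently large constant, or $n=4$ and $H$ is a sufficiently large constant multiple of $\log k$.

**Lemma 3.** *Let $w$ be a weight and $\eta>0$. In each of the cases (A), (B), (C) there is a constant $\Lambda$ such that $J_w(\Lambda,H)\le\eta$ for all large $k$ and all $F\in\mathcal K$. In cases (A) and (C) the constant in $H$ depends on $w$ and $\eta$. In case (B), $\Lambda$ does not depend on $H$.*

*Proof.* (A) Take $\sigma>d$ in Lemma 2. Let $I$ be an interval of length 1 and $0<\gamma\le1$. Two points at which $|S|>Bk^n\gamma^\sigma$ are either more than $\gamma^{d-1}$ or less than $k^{-d}/\gamma$ apart. So such points form a subset of $I$ of measure at most $2\gamma^{-d}k^{-d}$. Using this for $\gamma/2,\gamma/4,\dots$, we get

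$$\int_{t\in I,\ |S(t)|\le Bk^n\gamma^\sigma}|S(t)|\,dt\ll\gamma^{\sigma-d}k^{n-d} . \tag{5}$$

If $k^{-d}/\gamma\le|t|\le\gamma^{d-1}$, then $\Delta(t)\le\gamma$. Since $|S(t)|\le S(0)$, Lemma 2 gives $|S(t)|\le Bk^n\gamma^\sigma$. Thus $J_w(1/\gamma,\gamma^{1-d})\ll\gamma^{\sigma-d}$, which is at most $\eta/2$ for a small $\gamma$.

(B) Keep this $\gamma$ and $\Lambda=1/\gamma$. By (5), it is enough to show that $S(t)=o(k^n)$ uniformly for $\gamma^{d-1}\le|t|\le1/H$. By compactness we may consider a sequence $t_k\to t\ne0$. The form $tF_d$ is not rational, so $tF_d(v)$ is irrational for some $v\in\mathbb Z^n$. For a fixed $N$, averaging over the shifts $x\mapsto x+mv$ gives

$$|S(t_k)|\le\sum_xw(x/k)\,\Big|\frac1N\sum_{m=1}^Ne(t_kf(x+mv))\Big|+O(Nk^{n-1}) .$$

The inner phase is a polynomial in $m$ whose leading coefficient tends to $tF_d(v)$. Weyl's inequality [12] is uniform in the other coefficients. Hence the inner average tends to 0, uniformly in $x$, when first $k\to\infty$ and then $N\to\infty$.

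(C) Write $t=a/q+\beta$ with $\gcd(a,q)=1$, $1\le q\le k$ and $|\beta|\le1/(qk)$. For a fixed smooth compactly supported function $u$, the standard bound for smooth quadratic Weyl sums (see [9]) is

$$\Big|\sum_m u(m/k)\,e(tm^2+sm)\Big|\ll kq^{-1/2}(1+k^2|\beta|)^{-1/2},$$

uniformly in $s\in\mathbb R$. Our $S(t)$ is a product of $n$ such sums. The fraction with $a=0$ contributes $O(1/\Lambda)$ to $J_w$. Any other fraction contributes $O(q^{-n/2})$, and it occurs only if $|a|\le2q/H$. Therefore

$$J_w(\Lambda,H)\ll\frac1\Lambda+\frac1H\sum_{q\le k}q^{1-n/2} .$$

The sum is $O(1)$ for $n\ge5$ and $O(\log k)$ for $n=4$. □

Fix a real even Schwartz function $\varphi$ with $\varphi(0)\ne0$ whose Fourier transform is supported in $[-1/2,1/2]$.

**Lemma 4.** *Let $F_0\in\mathcal P_d$, $y_0\in(0,1)^n$, $F_0(y_0)=0$, $\nabla F_0(y_0)\ne0$ and $r>0$. There are a neighbourhood $\mathcal U$ of $F_0$, a weight $w$ and $\eta\in(0,1)$ with the following property. If $F\in\mathcal U$, $\Lambda\ge1/\eta$, $k\ge\Lambda^3$, $0<H\le k$ and $J_w(\Lambda,H)\le\eta$, then there are $x^+,x^-\in E_k^n$ with*

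$$|x^\pm/k-y_0|\le r,\qquad 0<\pm f(x^\pm)\le AH ,$$

*where $A$ is an absolute constant.*

*Proof.* For a large $A$ the function $s(A-s)\varphi(s-A/2)^2$ has a positive integral. Let $\psi$ be its multiple with integral 1. Then $\psi\le0$ outside $(0,A)$, and $\widehat\psi$ is supported in $[-1,1]$.

Choose $w$ with $w(y_0)>0$, supported in a small cube around $y_0$. The cube should lie in $(0,1)^n$ and within distance $r$ of $y_0$, and some partial derivative of $F_0$ should not vanish on it. For $F$ near $F_0$, the image of the measure $w(y)\,dy$ under $F$ has a smooth density $\nu$ with bounded support and bounded derivatives, and $\nu(0)\gg1$. So the function $I(\beta)=\int w(y)e(\beta F(y))\,dy$ is $O((1+|\beta|)^{-2})$, and its integral is $\nu(0)$.

For $|t|\le\Lambda k^{-d}$ we have $\widehat\psi(\pm Ht)=1+O(\Lambda/k)$. Viewing $S$ as a Riemann sum, we also have $S(t)=k^n(I(k^dt)+O(\Lambda/k))$. Therefore

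$$\sum_xw(x/k)\,\psi(\pm f(x)/H)=H\int\widehat\psi(\pm Ht)S(t)\,dt=Hk^{n-d}\Big(\nu(0)+O\Big(\frac1\Lambda+\frac{\Lambda^2}k+J_w(\Lambda,H)\Big)\Big) .$$

The error term is $O(\eta)$. For a small $\eta$ the sum is positive, and a positive term of it gives the required point. □

## 4 The Structure of Teaching Sets

The first assertion of the next lemma is the usual description of teaching sets by the walls of a cell (cf. [23, 3, 2]). The third one has no analogue for $d=1$, where a zero lying between two other zeros is not essential.

**Lemma 5.** *Let $F\in V$ and $c=c_k(F)$.*

*1) $T_V(c)$ is the unique minimum teaching set for $c$ with respect to $C_k(V)$.*

*2) For each $x\in T_V(c)$ there is a non-zero $G\in V$, compatible with $c$, such that $G(x/k)=0$.*

*3) Each $x\in E_k^n$ with $f(x)=0$ is essential, and $c\setminus\{x\}$ is defined by polynomials of $V$ arbitrarily close to $F$.*

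*Proof.* The hyperplanes $\{G\in V\mid G(x/k)=0\}$, $x\in E_k^n$, are pairwise distinct. Subtracting a small positive constant from a polynomial does not change its concept. So the concepts correspond bijectively to the open cells of this arrangement.

Every teaching set contains the essential points. Conversely, join the cell of $c$ to the cell of another concept by a generic segment. The first hyperplane that it meets is crossed alone. The corresponding point is essential, and the two concepts differ at it. This proves 1).

For 2), take a relative interior point $G$ of the wall corresponding to $x$. For 3), take $F(y)+\varepsilon(1/2-|ky-x|^2)$ with a small $\varepsilon>0$. □

We now show that a bounded number of examples close to the surface $f=0$ almost determine the polynomial. Put $|P|_*=\max_{[0,1]^n}|P|$.

**Lemma 6.** *Let $F_0\in V\setminus\{0\}$ and $y_1,\dots,y_m\in(0,1)^n$. Suppose that the polynomials of $V$ vanishing at all the $y_j$ are exactly the scalar multiples of $F_0$. Let $V=\mathbb RF_0\oplus W$. There are $r>0$ and a neighbourhood $\mathcal U$ of $F_0$ in $V$ with the following property. Let $F\in\mathcal U$, and suppose that for each $j$ there are $x_j^\pm\in E_k^n$ with*

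$$|x_j^\pm/k-y_j|\le r,\qquad 0<\pm f(x^\pm_j)\le\delta .$$

*Then every $G\in V$ compatible with $c_k(F)$ has the form*

$$G=\lambda F+P,\qquad P\in W,\qquad |P|_*\ll|\lambda|\,\delta k^{-d} .$$

*In particular, $|f(x)|\ll\delta$ for all $x\in T_V(c_k(F))$.*

*Proof.* For $F$ near $F_0$ we have $V=\mathbb RF\oplus W$, so we can write $G=\lambda F+P$ with $P\in W$. Compatibility gives $P(x_j^+/k)\ge-|\lambda|\delta k^{-d}$ and $P(x_j^-/k)\le|\lambda|\delta k^{-d}$. Hence

$$|P(y_j)|\le|\lambda|\delta k^{-d}+O(r|P|_*) .$$

But $\max_j|P(y_j)|$ is a norm on $W$, so for a small $r$ the last term can be absorbed. This proves the bound on $P$.

If $x$ is essential, take $G$ from Lemma 5. Since $G\ne0$, we have $\lambda\neq0$, and $|f(x)|=k^d|P(x/k)|/|\lambda|\ll\delta$. □

**Theorem 7.** *Let $\mathcal K$ be a compact set of regular polynomials. In each of the cases (A), (B), (C) there are constants $C_1,C_2$ such that for all large $k$ and all $F\in\mathcal K$*

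$$\{x\in E_k^n\mid f(x)=0\}\ \subseteq\ T(c_k(F))\ \subseteq\ \{x\in E_k^n\mid |f(x)|\le C_1H\} ,$$

*and the set on the right has at most $C_2Hk^{n-d}$ elements. In case (B) the constants do not depend on $H$.*

*Proof.* The first inclusion is in Lemma 5. By compactness, it suffices to prove the rest for $F$ near a given $F_0\in\mathcal K$.

In all three cases $n\ge4$. The leading form of $F_0$ is then irreducible over $\mathbb C$, since two factors would have a common non-trivial zero, which would be singular. So $F_0$ is irreducible. Consider its real zeros near a nonsingular zero in $(0,1)^n$. A polynomial vanishing at all of them vanishes on an open piece of the complex hypersurface, by the implicit function theorem and analytic continuation. It is therefore divisible by $F_0$. Since $\mathcal P_d$ has finite dimension, finitely many of these zeros $y_1,\dots,y_m$ satisfy the hypothesis of Lemma 6.

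Take $r$ from Lemma 6, and apply Lemma 4 at each $y_j$. By Lemma 3 and the monotonicity of $J_w$, one choice of $\Lambda$ and $H$ serves all the resulting weights. Lemma 6 with $\delta=AH$ now gives the second inclusion.

To count the points, take a weight $w\ge1$ on $[0,1]^n$. We may assume that $J_w(\Lambda,H)\le1$ for it too. A multiple of a dilate of $\varphi^2$ gives a function $\chi\ge0$ with $\chi\ge1$ on $[-C_1,C_1]$ and with $\widehat\chi$ supported in $[-1,1]$. The number of points is at most

$$\sum_xw(x/k)\,\chi(f(x)/H)\ll H\int_{|t|\le1/H}|S(t)|\,dt\ll H(\Lambda+1)k^{n-d} . \qquad □$$

## 5 Bounds for the Teaching Dimension and the Number of Queries

Theorem 7 does not cover balls in dimensions 2 and 3. There we use the fact that each essential point lies on a compatible sphere, and that these spheres vary monotonically from point to point. We also need the known fact that, for every $\varepsilon>0$, any circle contains $O(k^\varepsilon)$ points of $E_k^n$ (see [15, Lemma 3.1]).

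**Lemma 8.** *Let $\mathcal K$ be a compact set of ball polynomials, $c\in C_k(\mathcal K)$ and $\varepsilon>0$. Then $|T_{\mathcal S}(c)|\ll k^{1/2+\varepsilon}$ if $n=2$, and $|T_{\mathcal S}(c)|\ll k^{13/12+\varepsilon}$ if $n=3$.*

*Proof.* Write $f(x)=|x-p|^2-R^2$, where $R$ is of order $k$. Put $\delta=k^{1/2}$ for $n=2$ and $\delta=k^{1/4}$ for $n=3$.

*Step 1: compatible spheres.* We use the greedy argument of Bambah and Chowla [4]. Given $N=R^2+O(k)$, put $N_0=N-n$. Successively choose integers $x_j$, on a prescribed side of $p_j$, such that

$$N_j=N_{j-1}+1-(x_j-p_j)^2\in\big[0,\,2\sqrt{N_{j-1}+1}\,\big] .$$

Then $|x-p|^2=N-N_n$ with $N_n\ll\delta$, and $x$ is within $O(\sqrt k)$ of the chosen point $p\pm Re_1$, where $e_1$ is the first unit vector. Take $N=R^2-1$, or $N=R^2$ plus a large multiple of $\delta$, and permute the coordinates. Near each of the $2n$ points $p\pm Re_j$ we find grid points with $-\delta\ll f<0$ and grid points with $0<f\ll\delta$.

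These $2n$ points determine the sphere. So Lemma 6 applies near each member of $\mathcal K$, with $V=\mathcal S$ and $W=\mathcal P_1$. For $G\neq0$, compatibility at a grid point next to the centre forces $\lambda>0$. By Lemma 5, each essential point $x$ therefore has a polynomial $g_x=f+\ell_x$ such that

- $g_x(x)=0$, $g_x\le0$ on $c$, and $g_x\ge0$ on $E_k^n\setminus c$;
- $\ell_x$ is affine and $O(\delta)$ on $[0,k]^n$, so that its gradient $a_x$ is $O(\delta/k)$.

*Step 2: parametrization.* Put $u_x=(x-p)/R$. Since $|u_x|=1+o(1)$, some coordinate of $u_x$ is at least $1/2$ in absolute value. By symmetry, it suffices to bound a set $X$ of essential points that have the same label and whose vectors $u_x$ have last coordinate at least $1/2$.

For distinct $x,y\in X$ the numbers $g_x(y)$ and $g_y(x)$ are both non-negative or both non-positive, according to the label. Their sum is $(a_x-a_y)\cdot(y-x)$. Put $b_x=\pm Ra_x/\delta=O(1)$, with the sign $+$ if $X\subseteq c$, and write $u=u_x-u_y$, $b=b_x-b_y$. Then

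$$|g_x(y)|+|g_y(x)|=\delta\; b\cdot u . \tag{6}$$

In particular, $|g_x(y)|\ll\delta|x-y|/k$. It follows that no three points of $X$ are collinear. Indeed, if $x$ lay between $y$ and $z$, we would have $g_x(y)/|x-y|+g_x(z)/|x-z|=|y-z|\ge2$.

Further, $f(y)-f(x)=g_x(y)-a_x\cdot(y-x)=O(\delta|u|)$. Hence $|u_x|^2-|u_y|^2=O(\delta|u|/k^2)$. Since $|u|\gg1/k$, this yields

$$u_x\cdot u=O(|u|^2),\qquad u_y\cdot u=O(|u|^2),\qquad |u|\ll|\bar u| , \tag{7}$$

where the bar denotes deletion of the last coordinate.

Subtract from $b_x$ a bounded multiple of $u_x$ so that the last coordinate becomes zero, and regard the result as $b'_x\in\mathbb R^{n-1}$. Following Minty's parametrization of monotone sets [19], put $\xi_x=b'_x+K\bar u_x$ with a large constant $K$. By (7),

$$(\xi_x-\xi_y)\cdot\bar u=b\cdot u+O(|u|^2)+K|\bar u|^2\ge b\cdot u+|\bar u|^2 .$$

As $b\cdot u\ge0$, we get $|\bar u|\le|\xi_x-\xi_y|$ and $b\cdot u\le|\xi_x-\xi_y|^2$. Thus the $\xi_x$ are distinct points of a bounded cube. By (6) and (7), $|\xi_x-\xi_y|\ll\theta$ implies

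$$|y-x|\ll\theta k,\qquad |u_x\cdot(y-x)|\ll\theta^2k,\qquad |g_x(y)|\ll\delta\theta^2 . \tag{8}$$

*Step 3: counting.* Lift each $y\in X$ to $(y,|y|^2)\in\mathbb Z^{n+1}$. The lifted points in a two-dimensional plane come from a circle or a line, so there are $O(k^\varepsilon)$ of them.

For a cube $Q\subset\mathbb R^{n-1}$ of side $\theta$, let $X_Q$ be the set of lifted points with $\xi_y\in Q$. The value $g_x(y)$ is an affine function of the lifted point, with last coefficient 1. So (8) gives

$$\operatorname{vol}\operatorname{Conv}X_Q\ll(\theta k)^{n-1}\cdot\theta^2k\cdot\delta\theta^2=\delta\theta^{n+3}k^n . \tag{9}$$

Let $n=2$, and let $\theta$ be a small constant multiple of $k^{-1/2}$. The volume (9) is less than $1/6$, so each $X_Q$ lies in a plane. Hence $|X|\ll k^{1/2+\varepsilon}$.

Let $n=3$. If all lifted points lie in a hyperplane, then $k$ planes of the form $y_j=\mathrm{const}$ in it cover them, and $|X|\ll k^{1+\varepsilon}$. Otherwise subdivide the bounded square dyadically, stopping at a square $Q$ as soon as $X_Q$ lies in a hyperplane.

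Let $Q$ be a final square of side $\theta$, and put $v=\delta\theta^6k^3$. The points of its parent affinely span $\mathbb R^4$, so $v\gg1$ by (9). Suppose that $X_Q$ is three-dimensional. Form a pyramid over $\operatorname{Conv}X_Q$ whose apex is a point of the parent outside the hyperplane. By (9), the volume of $\operatorname{Conv}X_Q$, normalized by the lattice of its hyperplane, is $O(v)$. A three-dimensional convex body of volume $O(v)$ has lattice width $O(v^{1/3})$, by Minkowski's theorem applied to the polar of its difference body. So $X_Q$ is covered by $O(v^{1/3})$ planes. This is also true if its dimension is smaller. The final squares do not overlap, and therefore

$$|X|\ll k^\varepsilon\sum_Q\delta^{1/3}k\,\theta_Q^2\ll\delta^{1/3}k^{1+\varepsilon}=k^{13/12+\varepsilon} . \qquad □$$

**Lemma 9.** *If $\mathcal F$ is a regular family or a family of balls, then $\mathrm{TD}(C_k(\mathcal F))\gg k^{n-d}$. For a family of balls, moreover, $\mathrm{TD}(C_k(\mathcal F))\gg k^2\log\log k$ if $n=4$, and $\mathrm{TD}(C_k(\mathcal F))\ge k^{\Omega(1/\log\log k)}$ if $n=2$.*

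*Proof.* Let $F$ be an interior point of $\mathcal F$. By Lemma 5, every teaching set for $c_k(F)$ with respect to $C_k(\mathcal F)$ contains all zeros of $f$ in $E_k^n$. (For balls, divide the perturbed polynomial by its coefficient of $|y|^2$.) It remains to find an $F$ with many zeros.

Take an interior point $F_0$ with rational coefficients of common denominator $q$. Take $\eta>0$ such that $F_0-s$ is interior for $|s|\le\eta$. There are $\gg k^n$ grid points with $|F_0(x/k)|\le\eta$, and the values $F_0(x/k)$ lie in $(qk^d)^{-1}\mathbb Z$. So some value $s$ is taken $\gg k^{n-d}$ times, and we put $F=F_0-s$.

For balls we may also take $f=|x-p|^2-N$, with a suitable $p\in\mathbb Z^n$ and any integer $N\in[\alpha k^2,\beta k^2]$, where $0<\alpha<\beta$ are constants.

For $n=4$, let $m\le k$ be the largest product of an initial segment of the odd primes, and let $N$ be an odd multiple of $m$. By Jacobi's formula, $f$ has $8\sum_{l\mid N}l\gg k^2\log\log k$ zeros.

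For $n=2$, let $m\le k$ be the largest product of an initial segment of the primes congruent to 1 modulo 4. It has $j\gg\log k/\log\log k$ factors. Consecutive numbers $ms^2$ of order $k^2$ differ by $O(k^{3/2})$, so we can take $N=ms^2$. Then $f$ has at least $2^j$ zeros. □

To pass from teaching to learning we use the majority argument of Moshkov [20] and Hegedüs [17].

**Lemma 10.** *Let $\mathcal F$ be a regular family and $V=\mathcal P_d$, or let $\mathcal F$ be a family of balls and $V=\mathcal S$. Let $X=X(k)\ge k^{1/2}$. Suppose that for every compact set $\mathcal K$ of regular (respectively, ball) polynomials we have $|T_V(c)|\ll X$ on $C_k(\mathcal K)$. Then $\mathrm{MEMB}(C_k(\mathcal F))\ll X$.*

*Proof.* We first show that for every $h\subseteq E_k^n$ there is a set $Z(h)$ of $O(X)$ points on which at most one concept of $C_k(\mathcal F)$ agrees with $h$. Cover $\mathcal F$ by finitely many compact convex sets $\mathcal K_i$ of regular (respectively, ball) polynomials. If $h\in C_k(\mathcal K_i)$ for some $i$, take $Z(h)=T_V(h)$. Otherwise, for each $i$, Helly's theorem gives $O(1)$ points on which no concept of $C_k(\mathcal K_i)$ agrees with $h$. Take the union of these sets.

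The class has $k^{O(1)}$ concepts, since they are cells of an arrangement of $k^n$ hyperplanes in a space of fixed dimension. While at least two concepts are consistent with the answers, let $h$ be their pointwise majority.

If at some point at least a fraction $k^{-1/4}$ of them disagree with $h$, query that point. Either answer removes at least this fraction, so such a step occurs $O(k^{1/4}\log k)$ times.

Otherwise query all of $Z(h)$. If all the answers agree with $h$, the target is identified. If not, less than a fraction $k^{-1/4}$ of the concepts remain. So such a step occurs $O(1)$ times. □

**Theorem 11.** *Let $d\ge2$, $n>d(d-1)2^d$, and let $\mathcal F\subset\mathcal P_d$ be a regular family. Then for all large $k$*

$$C\,k^{n-d}\le\mathrm{TD}(C_k(\mathcal F))\le\mathrm{MEMB}(C_k(\mathcal F))\le C'k^{n-d} ,$$

*where $C,C'>0$ depend only on $n$, $d$ and $\mathcal F$. Moreover, every concept of $C_k(\mathcal F)$ has a teaching set of at most $C'k^{n-d}$ points with respect to the whole class $C_k(\mathcal P_d)$.*

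*Proof.* The lower bound is Lemma 9. Case (A) of Theorem 7 gives $|T(c)|\ll k^{n-d}$ on every compact set of regular polynomials. The remaining assertions follow from Lemmas 5 and 10. □

**Theorem 12.** *Let $d\ge2$, $n>d(d-1)2^d$, and let $F$ be a fixed regular polynomial whose leading form is not a real multiple of a rational form. Then $|T(c_k(F))|=o(k^{n-d})$.*

*Proof.* By case (B) of Theorem 7, $\limsup_k k^{d-n}|T(c_k(F))|\le C_2H$ for every $H>0$. □

**Theorem 13.** *Let $\mathcal F$ be a family of balls and $\varepsilon>0$. Both $\mathrm{TD}(C_k(\mathcal F))$ and $\mathrm{MEMB}(C_k(\mathcal F))$ are*

*1) $\Theta(k^{n-2})$ if $n\ge5$;*

*2) $\Omega(k^2\log\log k)$ and $O(k^2\log k)$ if $n=4$;*

*3) $\Omega(k)$ and $O(k^{13/12+\varepsilon})$ if $n=3$;*

*4) at least $k^{\Omega(1/\log\log k)}$ and $O(k^{1/2+\varepsilon})$ if $n=2$.*

*Proof.* The lower bounds are in Lemma 9. The upper bounds hold for $|T_{\mathcal S}(c)|$ by case (C) of Theorem 7 and by Lemma 8. Lemma 10 transfers them to MEMB. □

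## 6 Related Results and Open Problems

Membership queries for polygons on a grid were studied by Bultman and Maass [10], and on-line learning of balls by Maass and Turán [18]. Teaching sets on the Boolean cube are treated in [3], and in [2] also for polynomial threshold functions. We know of no earlier determination of the worst-case orders for balls or for higher degrees as $k\to\infty$.

For positive definite quadratic forms, lattice point estimates of order $k^{n-2}$ are due to Bentkus and Götze [6] for $n\ge9$ and to Götze [16] for $n\ge5$. The gain for irrational quadratic forms, which is the model for Theorem 12, appears in [7]. Rydin Myerson [22] bounds the number of small values of $\Gamma$ under a genericity condition on the forms. The exponent in Lemma 1 is the one suggested by the restriction inequality for complex singularity exponents [13]. Our proof of that lemma is in the spirit of the computation of the transfinite diameter of polynomial preimages [14].

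Nonsingularity over $\mathbb C$ cannot be replaced in Theorem 11 by nonsingularity over $\mathbb R$. The quartic $|y-p|^4-r^4$ vanishes on a sphere, so by Lemma 5 it can have $\Omega(k^{n-2})$ essential points.

Some lower bound on $n$ is also necessary. The regular polynomial $\sum_j(-1)^jy_j^d$ has at least $k^{\lfloor n/2\rfloor}$ zeros on the grid, which is of larger order than $k^{n-d}$ when $n\le2d-2$. The least dimension from which Theorem 11 holds remains open. By Lemma 5, the theorem implies that a regular integer form has $O(k^{n-d})$ zeros in $E_k^n$. Birch's theorem [8] gives such a bound for $n>(d-1)2^d$, so our range differs from the classical one by the factor $d$.

For balls we have not determined the exponent when $n=2$ or $n=3$. We conjecture that it is $n-2$ there too. For $n=3$ the proof of Lemma 8 gives $\delta^{1/3}k^{1+\varepsilon}$. So it would suffice to find, near any fixed point of the rescaled sphere and for an arbitrary real centre, grid points of both signs with $|f(x)|\le k^{o(1)}$.
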